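# Spectral Embedding with Singular Kernels: the Nyström Formula and the Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström formula extends the eigenvectors of a Gram matrix to new points. Bengio et al. (2004) proved that it converges for bounded kernels, and the most general known results require a square-integrable kernel. Without square integrability the empirical spectrum ceases to converge. We show that the out-of-sample embedding nevertheless converges almost surely when the rows of the kernel have a uniformly bounded moment of order $4/3$, and that this exponent cannot be lowered. The kernel may be indefinite and data-dependent, any square-integrable kernel with integrable diagonal may be added to it, and eigenvalues may be multiple. For tails of index $p\in(1,2)$ and $m$ examples, the error has exact order $m^{2/p-3/2}$. The minimax rate is $m^{1/p-1}$, and truncating the kernel attains it. For these kernels, this answers in the negative the question of Bengio et al. whether the Nyström formula has the best possible rate.

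## 1 Introduction

Many unsupervised learning methods describe a data set by the leading eigenvectors of a matrix of pairwise similarities. To serve as features, these coordinates must be computed on new examples, and they must stabilize as the training set grows. Bengio et al. (2004) compute them with the Nyström formula. Their Proposition 2 states that the resulting functions converge almost surely to the eigenfunctions of an integral operator. It assumes a bounded kernel and a simple eigenvalue. For a data-dependent kernel it also assumes uniform convergence, and convergence of the eigen-decomposition of the Gram matrix.

Similarities such as the inverse distance in the plane are not bounded, nor even square integrable. This looks like a fundamental obstacle, since Koltchinskii and Giné (2000) showed that the empirical spectrum converges almost surely in $\ell^2$ if and only if the kernel is square integrable. We find that the embedding of new points has a different threshold. For kernels with tails of order $t^{-p}$, $1<p<2$, the results are as follows.

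| Estimator | Order of the error | Consistent for | Propositions |
|---|---|---|---|
| Nyström formula | $m^{2/p-3/2}$ | $p>4/3$ | 3 and 4 |
| Truncated kernel (minimax optimal) | $m^{1/p-1}$ | $p>1$ | 5 |

Proposition 3 is the main result. It also covers a bounded moment of order exactly $4/3$, and it contains the proposition of Bengio et al. without their hypothesis on the eigen-decomposition.

### 1.1 Spurious Eigenvalues and New Points

Here is the heuristic behind the exponent. A very large entry of a random matrix creates eigenvectors concentrated on two indices (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009). About $N=m^{2-p}$ entries of the Gram matrix exceed $m$, so about $N$ spurious eigenvalues mingle with the informative ones. Eigenvectors must therefore be selected by their eigenvalue instead of their rank.

At a new point $x$, the spurious coordinate attached to $x_j$ has size about $|k(x,x_j)|/\sqrt m$. Together these coordinates have length about $N^{1/p}/\sqrt m=m^{2/p-3/2}$. A proof must also allow for spurious eigenvalues arbitrarily close to the true ones, so it cannot use a gap in the empirical spectrum.

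### 1.2 Notation

The examples $x_1,x_2,\dots$ are i.i.d. with law $P$. We write $\|\cdot\|_q$ for the norm of $L^q(P)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$. On $\mathbb R^m$ we use $\langle u,v\rangle_m=\frac1m\sum_ju_jv_j$ and its norm $\|\cdot\|_m$. A function used as a vector stands for its values on the sample. If $F$ is vector-valued, $\|F\|_q$ is the $L^q(P)$ norm of its length.

Kernels are real, symmetric and measurable. The limiting kernel $k$ defines $Lh=\int k(\cdot,y)h(y)\,dP(y)$. This operator will be compact, with orthonormal eigenfunctions $f_r$ and non-zero eigenvalues $\lambda_r$. We take $f_r(x)=Lf_r(x)/\lambda_r$ wherever the integral exists.

The algorithm uses a kernel $k_m$ that may depend on the sample. Let $A=(k_m(x_i,x_j)/m)_{ij}$ have eigenvalues $\lambda_{s,m}$ and eigenvectors $v_s$, orthonormal for $\langle\cdot,\cdot\rangle_m$. The Nyström formula is
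$$f_{s,m}(x)=\langle k_m(x,\cdot),v_s\rangle_m/\lambda_{s,m}.$$

A *window* is a finite union $J$ of closed intervals, possibly unbounded, with $0\notin J$ and with endpoints at distance at least $\gamma\in(0,1]$ from $\operatorname{spec}(L)\cup\{0\}$. Put $I=\{r:\lambda_r\in J\}$. The true and estimated embeddings are
$$\Phi(x)=(f_r(x))_{r\in I},\qquad \Phi_m(x)=(f_{s,m}(x))_{\lambda_{s,m}\in J}.$$
We pad $\Phi_m$ with zeros and define the error
$$\mathcal E_m=\min_U\|\Phi_m-U\Phi\|_q,$$
where $U$ runs over the linear isometries from $\mathbb R^I$ to $\ell^2$. The isometry plays the role of the arbitrary sign of an eigenvector. All spurious coordinates count in $\mathcal E_m$. In particular, $\mathcal E_m\to0$ implies that the distance between two embedded test points converges in mean to its true value.

## 2 Singular and Data-Dependent Kernels

### 2.1 Tail Conditions

We write $w\in\mathcal W_p(M)$ if $|w(x,x)|\le M$ and, for every $x$,
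$$P(|w(x,\cdot)|>t)\le Mt^{-p}\ \text{ for all }t>0\quad(1<p<2),\qquad\text{or}\qquad \int w(x,\cdot)^2dP\le M\quad(p=2).$$
Throughout, $1\le q<p$, and $q=2$ is also allowed when $p=2$. Put $w_t=w1_{|w|\le t}$. Integration of the tail gives, uniformly in $x$,
$$\int w_t^2\,dP\le Ct^{2-p},\qquad\int|w-w_t|\,dP\le Ct^{1-p},\qquad\int|w-w_t|^q\,dP\le Ct^{q-p}.\tag{1}$$
By Schur's test, the operator with kernel $w-w_t$ has norm at most $Ct^{1-p}$. Hence $w$ defines a compact operator.

Data dependence is measured through $\Delta=k_m-k$, by
$$\delta_m=\Big(\frac1{m^2}\sum_{i,j}\Delta(x_i,x_j)^2\Big)^{1/2}+\Big(\int\|\Delta(x,\cdot)\|_m^q\,dP(x)\Big)^{1/q}\le2\sup|\Delta|.$$
We abbreviate $\eta_m=m^{2/p-3/2}$.

### 2.2 Inverse Powers of the Distance

Let $P$ have a density bounded above and away from zero on $[0,1]^d$. Let $k(x,y)=\|x-y\|^{-\alpha}$ with $0<\alpha<d$, set to zero on the diagonal. Its tails are of exact order $t^{-d/\alpha}$, so it is square integrable only for $\alpha<d/2$. Propositions 3 and 4 show that its leading embedding converges *if and only if $\alpha<3d/4$*. For the Newtonian kernel, $\alpha=d-2$, square integrability stops at $d=3$, whereas convergence holds up to $d=7$ and fails from $d=8$ on.

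### 2.3 The Gram Matrix of a Singular Kernel

Let $w\in\mathcal W_p(M)$ and $\varepsilon=(p-1)\gamma/16$. Using eq. 1, choose $\tau_0\ge M$ with $\sup_x\int|w-w_{\tau_0}|\,dP\le\gamma/4$. Let $\Omega_m$ be the event
$$\max_i\frac1m\sum_j\big(|w|1_{\tau_0<|w|\le\varepsilon m}\big)(x_i,x_j)\le\gamma/2 .$$
We write $Y=O_*(a)$ if $E[|Y|^n1_{\Omega_m}]\le C_na^n$ for every $n$. The sample size is always taken large enough.

**Proposition 1** *Let $m^{1/p}\le t\le\varepsilon m$ and $\sigma=(t^{2-p}/m)^{1/2}$.*

*(a) $\Pr(\Omega_m^c)\le m^{-2}$. On $\Omega_m$, the absolute row sums and the norm of $W_t=(w_t(x_i,x_j)/m)_{ij}$ are at most $\tau_0+1$.*

*(b) For $|h|\le1$, put $\rho_h(x)=\langle w_t(x,\cdot),h\rangle_m-\int w(x,\cdot)h\,dP$. Then $\|\rho_h\|_2$ and $\|\rho_h\|_m$ are $O_*(\sigma)$, uniformly in $h$. The second bound remains true if $h$ depends on one example $x_i$.*

*(c) Let $t=\varepsilon m$, and put*
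$$H=\frac1m\sum_j|w-w_t|(\cdot,x_j),\qquad S=\{i:|w(x_i,x_j)|>t\text{ for some }j\}.$$
*Then $\|H\|_q=O_*(\sigma)$ and $|S|=O_*(m^{2-p})$. If $p<2$, then $|S|=O(m^{2-p})$ almost surely. Here $O$ becomes $o$ if $u^p(P\otimes P)(|w|>u)\to0$ as $u\to\infty$.*

By (a) and the Borel–Cantelli lemma, a term $O_*(a)$ is $O_P(a)$, and is almost surely $O(am^\beta)$ for every $\beta>0$.

**Proof**
(a) Given $x_i$, the sum in $\Omega_m$ has independent terms in $[0,\varepsilon]$, mean at most $\gamma/4$, and variance $v\le Cm^{1-p}$. By Bennett's inequality, it exceeds its mean by $u=\gamma/4$ with probability at most $(ev/(u\varepsilon))^{u/\varepsilon}=O(m^{-4})$. Take a union bound over $i$. The norm bound is Schur's test.

(b) We use the following consequence of symmetrization, Kahane's inequality and the type of $L^q$ (Ledoux and Talagrand, 1991). If $1\le q\le2$ and $V_1,\dots,V_m$ are independent and centered in $L^q$, with $\|V_j\|_q\le a$, then
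$$E\Big\|\sum_jV_j\Big\|_q^n\le C_n(am^{1/q})^n.\tag{2}$$

Let $\xi(x,y)=w_t(x,y)h(y)-\int w_t(x,\cdot)h\,dP$ and $\bar\xi=\frac1m\sum_j\xi(\cdot,x_j)$. By eq. 1, $|\rho_h-\bar\xi|\le Ct^{1-p}\le C\sigma$, and $\|\xi(\cdot,y)\|_2\le Ct^{1-p/2}$. Eq. 2 and Rosenthal's inequality, with $|\xi|/m\le2$, give
$$E\|\bar\xi\|_2^{2n}\le C_n\sigma^{2n},\qquad \sup_xE|\bar\xi(x)|^{2n}\le C_n\sigma^2.\tag{3}$$
These bounds also hold when terms are omitted from the sum.

In $\|\bar\xi\|_m$, the diagonal terms contribute $O(1/m)$. For the others we use the decoupling inequality of de la Peña (1992): the moments of the norm of a Banach-valued sum $\sum_{i\ne j}F_{ij}(x_i,x_j)$ are at most those of $8\sum_{i\ne j}F_{ij}(x_i,x'_j)$, where $(x'_j)$ is an independent copy of the sample. Given that copy, the variables $Y_i=(\frac1m\sum_{j\ne i}\xi(x_i,x_j'))^2$ are independent. Rosenthal's inequality for non-negative variables and eq. 3 yield
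$$E\Big(\frac1m\sum_iY_i\Big)^n\le C_n(\sigma^{2n}+m^{1-n}\sigma^2)\le 2C_n\sigma^{2n},$$
because $\sigma^2\ge1/m$.

If $h$ depends on $x_i$, condition on $x_i$ and apply this argument to the other examples. By (a), row $i$ and column $i$ add at most $Cm^{-1/2}$ to $\|\rho_h\|_m$ on $\Omega_m$.

(c) The mean of $H$ is at most $Cm^{1-p}$. By eqs. 1 and 2, its centered part has norm $O_*(m^{(1-p)/q})$. Both orders are at most $\sigma\asymp m^{(1-p)/2}$.

Let $N\ge|S|/2$ count the pairs $i<j$ with $|w(x_i,x_j)|>t$. The graph formed by $n$ such pairs has a spanning forest with $\ell\le n$ edges and at most $2\ell$ vertices. Integrating out leaves bounds its probability by $(Mt^{-p})^\ell$. Therefore $EN^n\le C_nm^{(2-p)n}$.

For $a\le m<2a$, $N$ is at most the number $N_a$ of pairs $i<j\le2a$ with $|w(x_i,x_j)|>\varepsilon a$. Its variance is at most $C(a^{2-p}+a^{3-2p})\le 2Ca^{2-p}$. If $p<2$, Chebyshev's inequality and Borel–Cantelli along powers of two give $N_a-EN_a=o(a^{2-p})$ almost surely. The last two claims follow. $\square$

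### 2.4 Centered Kernels

Kernel PCA and multidimensional scaling center a kernel $w$ by its empirical row and column means. If $w\in\mathcal W_p(M)$, the limit $k$ differs from $w$ by a bounded kernel, so it belongs to some $\mathcal W_p(M')$. Let $e(x)=\frac1m\sum_jw(x,x_j)-\int w(x,\cdot)\,dP$. Then
$$\delta_m\le C(\|e\|_q+\|e\|_m)+O_P(m^{-1/2}).$$
Proposition 1 gives $\|e\|_q=O_P(m^{(1-p)/2})=O_P(\eta_m)$. With probability at least $1-MK^{-p}$, no off-diagonal entry exceeds $Km^{2/p}$. After truncation at that level, eq. 1 gives $E\|e\|_m^2\le C_K\eta_m^2$. Thus $\delta_m=O_P(\eta_m)$.

## 3 Convergence of the Induced Embedding

### 3.1 Earlier Convergence Results

For a fixed square-integrable kernel, Koltchinskii and Giné (2000) proved convergence of the spectrum, and Koltchinskii (1998) proved convergence of the spectral projections. Rates for bounded positive semi-definite kernels are in Zwald and Blanchard (2005) and Rosasco, Belkin and De Vito (2010). Von Luxburg, Belkin and Bousquet (2008) treated the data-dependent kernel of spectral clustering, and Dias (2026) extended their work to bounded discontinuous similarities. Refined perturbation expansions were obtained by Bae and Polonik (2026) and Stankewitz and Wahl (2026). To our knowledge, none of these results applies to a kernel that is not square integrable.

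Three devices below are borrowed. Splitting a weakly singular kernel into a bounded part and a part of small norm is classical for integral equations (Atkinson, 1997). Setting aside exceptional rows comes from sparse random graphs (Feige and Ofek, 2005), though here it is done only in the analysis. The contour integral in eq. 11 is Rosenblum's (1956) solution of the Sylvester equation.

### 3.2 From the Training Set to New Points

Let $Q=1_J(A)$. The symbol $A^{-1}$ denotes the inverse on the range of $Q$, which has norm at most $1/\gamma$. Using the basis $(v_s)$, we identify $\Phi_m(x)$ with $A^{-1}Qk_m(x,\cdot)$.

Consider any decomposition $k_m=b+c+\Delta$ and any set of indices $S$, with complement $G$. For a function $h$, let $Th=(1_G(j)h(x_j))_j$, and define the residuals
$$Rh=ATh-TLh,\qquad e_h(x)=\langle k_m(x,\cdot),Th\rangle_m-Lh(x).$$
With sums running over $r\in I$, put
$$u_r=QTf_r,\qquad X=Q-\sum_ru_r\langle Tf_r,\cdot\rangle_m,\qquad D(x)=\Phi_m(x)-\sum_rf_r(x)u_r,$$
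$$g(x)=X(b+\Delta)(x,\cdot)+\sum_r\big(e_{f_r}(x)u_r-f_r(x)QRf_r\big).$$
Finally, let $\|g\|_G^2=\frac1m\sum_{i\in G}\|g(x_i)\|_m^2$. The next statement is deterministic, and it does not involve the size of the entries of $A$ on $S\times S$.

**Proposition 2** *Suppose that $c\in\mathcal W_p(M)$, and that $B_{ij}=1_G(i)c(x_i,x_j)/m$ has absolute row and column sums at most $\gamma/2$. Let $\kappa_j=\sum_i|B_{ij}|$ and $y(x)=1_Sc(x,\cdot)\in\mathbb R^m$. With $C$ depending only on $p,q,M,\gamma$,*
$$\|y\|_q\le Cm^{-1/2}|S|^{1/p},\tag{4}$$
$$\|D-A^{-1}Qy\|_q\le C\Big(\|g\|_q+\|g\|_G+m^{-1/2}\Big(\sum_{j\in S}\kappa_j\Big)^{1/p}\Big).\tag{5}$$
*If $S$ is empty, then also $\|D\|_G\le C\|g\|_G$.*

**Proof**
Since $A\Phi_m(x)=Qk_m(x,\cdot)$ and $Au_r=\lambda_ru_r+QRf_r$, we have for every $x$
$$AD(x)=g(x)+Xc(x,\cdot).\tag{6}$$
Let $1_j$ be the $j$-th coordinate vector and $Z_j=X(m1_j)$, so that $Xv=\frac1m\sum_jv_jZ_j$. As $k_m(x_j,\cdot)=A(m1_j)$, we have $Z_j=D(x_j)$ for $j\in G$. For $j\in S$ we have $Z_j=Q(m1_j)$.

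Put $Y_j=A^{-1}g(x_j)$ for $j\in G$ and $Y_j=Q(m1_j)$ for $j\in S$. By eq. 6, $Z_i=Y_i+A^{-1}\sum_jB_{ij}Z_j$ for all $i$. Here $A^{-1}$ acts on the values and $B$ on the indices, so they commute, and
$$Z=\sum_{\ell\ge0}A^{-\ell}B^\ell Y .$$
The series converges geometrically because $\|B\|\le\gamma/2$. This proves the last claim.

Let $y_{\ell j}(x)=\sum_ic(x,x_i)(B^\ell)_{ij}$ and $y_\ell=(y_{\ell j})_j$. Substitution in eq. 6 gives
$$D(x)=A^{-1}g(x)+\sum_{\ell\ge0}A^{-\ell-2}\frac1m\sum_{j\in G}y_{\ell j}(x)g(x_j)+\sum_{\ell\ge0}A^{-\ell-1}Q\big(1_Sy_\ell(x)\big).\tag{7}$$

Let $\|\cdot\|_\star$ be a norm equivalent to the weak $L^p(P)$ quasi-norm if $p<2$, and the $L^2(P)$ norm if $p=2$. Then $\|\cdot\|_q\le C\|\cdot\|_\star$, and
$$\Big\|\Big(\sum_jh_j^2\Big)^{1/2}\Big\|_\star\le C\Big(\sum_j\|h_j\|_\star^p\Big)^{1/p}.\tag{8}$$
This is clear for $p=2$. For $p<2$ it follows from
$$P\Big(\sum_jh_j^2>u^2\Big)\le\sum_j\int\min(1,h_j^2/u^2)\,dP\le Cu^{-p}\sum_j\|h_j\|_\star^p.$$

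The triangle inequality gives $\|y_{0j}\|_\star\le C$, and $\|y_{\ell j}\|_\star\le C(\gamma/2)^{\ell-1}\kappa_j$ for $\ell\ge1$. Hence the first series in eq. 7 has norm at most $C\|g\|_G$. In the second series, the term $\ell=0$ is $A^{-1}Qy$, and eq. 8 gives eq. 4. By eq. 8 and $\kappa_j^p\le\kappa_j$, the term of index $\ell\ge1$ has norm at most $C2^{-\ell}m^{-1/2}(\sum_{j\in S}\kappa_j)^{1/p}$. Summing proves eq. 5. $\square$

**Discussion**
The exceptional examples enter eq. 7 through a single orthogonal projection, so their contributions add in squares. Adding their absolute values would give $m^{-1/2}|S|$, which reaches only the exponent $3/2$.

**Proposition 3** *Let $k=w+k_0$, where $w\in\mathcal W_p(M)$, $k_0\in L^2(P\otimes P)$ and $\int|k_0(x,x)|\,dP<\infty$. Let $J$ be any window.*

*(a) Suppose that $p>4/3$, or that $p=4/3$ and $u^{4/3}(P\otimes P)(|w|>u)\to0$. If $\delta_m\to0$ almost surely, then $\mathcal E_m\to0$ almost surely. In particular, this holds if $w$ has a bounded diagonal and*
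$$\sup_x\int|w(x,y)|^{4/3}\,dP(y)<\infty .$$

*(b) If $k_0=0$, then for every $p\in(1,2]$,*
$$\mathcal E_m\le C\delta_m+O_P(m^{2/p-3/2}).$$
*For $p<2$ the bound also holds almost surely, with $O$ in place of $O_P$.*

*(c) If $I=\{r\}$ and $\mathcal E_m<\|f_r\|_q$, then a single Nyström eigenfunction with $\lambda_{s,m}\in J$ satisfies $\|af_{s,m}-f_r\|_q\le\mathcal E_m$ for some scalar $a$.*

**Proof**
Take $t=\varepsilon m$ and $S$ as in Proposition 1(c), so that $\sigma\asymp m^{(1-p)/2}$. Fix $\tau\ge\tau_0$, and put $b=k_0+w_\tau$ and $c=w-w_\tau$. A row in $G$ has no entry of $w$ larger than $t$ in absolute value, so Proposition 2 applies on $\Omega_m$.

Let $V$ be the map on $\mathbb R^I$ with columns $u_r$. Its polar decomposition provides an isometry $U_m$ with $\|V-U_m\|\le\|V^*V-\mathrm{Id}\|$. Therefore
$$\mathcal E_m\le C\big(\|g\|_q+\|g\|_G+m^{-1/2}|S|^{1/p}\big)+|I|^{1/2}\|V^*V-\mathrm{Id}\|.\tag{9}$$
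Also, $\lambda_r$ is at distance at least $\gamma$ from $\mathbb R\setminus J$, so $\|u_r-Tf_r\|_m\le\|Rf_r\|_m/\gamma$.

Steps 1 to 3 assume $k_0=0$ and prove (b).

*Step 1: bounded eigenfunctions and resolvents.* Choose a contour $\Gamma$, made of finitely many rectangles, that encloses $(\operatorname{spec}(L)\cup\{0\})\setminus J$ and no point of $J$. We can keep it at distance at least $\gamma/2$ from both sets, with length bounded in terms of $\gamma$ and $\|L\|$.

Write $L=L_b+L_c$. The operator $L_c$ has norm at most $\gamma/4$, both on $L^2$ and for the supremum norm, and $\sup|L_bh|\le\tau\|h\|_2$. For $z\in\Gamma$ and $|h|\le1$, let $h_z=(z-L)^{-1}h$. The identities
$$f_r=(\lambda_r-L_c)^{-1}L_bf_r,\qquad h_z=(z-L_c)^{-1}(h+L_bh_z)$$
define versions with $|f_r|,|h_z|\le C$ that satisfy their equations everywhere. Moreover $|I|\le C$, because $L_b$ has Hilbert–Schmidt norm at most $\tau$. Consequently $\|X\|\le C$.

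*Step 2: residuals.* Let $|h|\le1$. As $w=w_t$ on the columns indexed by $G$,
$$Rh=\rho_h-W_t(1_Sh)+1_SLh+(\Delta(x_i,x_j)/m)_{ij}\,Th .$$
At an arbitrary point,
$$|e_h(x)|\le|\rho_h(x)|+H(x)+\frac1m\sum_{j\in S}|w(x,x_j)|+\|\Delta(x,\cdot)\|_m .$$
Since $(|S|/m)^{1/2}=O_*(\sigma)$, Proposition 1 gives
$$\|Rh\|_m+\|e_h\|_q\le O_*(\sigma)+C\delta_m.\tag{10}$$
The bound on $Rh$ also holds if $h$ depends on one example.

*Step 3: the projection.* Put $h^\perp=h-\sum_r\langle f_r,h\rangle f_r$. Then $h^\perp=\frac1{2\pi i}\oint_\Gamma h_z\,dz$ in $L^2$. The equality holds at every point, as one sees by substituting $h_z=(h+Lh_z)/z$.

We have $(z-A)Th_z=Th-Rh_z$. On the range of $Q$, the resolvent $(z-A)^{-1}$ is analytic inside $\Gamma$ and has norm at most $2/\gamma$ on $\Gamma$. The term in $Th$ therefore integrates to zero, and
$$QTh^\perp=-\frac1{2\pi i}\oint_\Gamma(z-A)^{-1}QRh_z\,dz.\tag{11}$$
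By the definition of $X$,
$$Xh=X(1_Sh)+QTh^\perp+\sum_r\big(\langle f_r,h\rangle-\langle Tf_r,Th\rangle_m\big)u_r.\tag{12}$$
The first term is $O_*(\sigma)$, and so is the last by Hoeffding's inequality. Eqs. 10 and 11 and Minkowski's inequality bound the middle term. Thus
$$\|Xh\|_m\le O_*(\sigma)+C\delta_m,$$
uniformly for $|h|\le1$, even if $h$ depends on one example.

Apply this to $h=b(x,\cdot)/\tau$ and $h=b(x_i,\cdot)/\tau$, and average over $x$ and $i$. The remaining terms of $g$ are bounded by $C\delta_m$ and by eq. 10, since $e_h(x_i)=(Rh)_i$ for $i\in G$. Together with the bound on $u_r-Tf_r$, this gives
$$\|g\|_q+\|g\|_G+\|V^*V-\mathrm{Id}\|\le O_*(\sigma)+C\delta_m.\tag{13}$$
Now $m^{-1/2}(m^{2-p})^{1/p}=\eta_m$ and $\sigma/\eta_m\asymp m^{-(2-p)^2/(2p)}$. Part (b) follows from eq. 9 and Proposition 1(c).

*Step 4: proof of (a).* All limits in this step are almost sure. Proposition 1(c) gives $m^{-1/2}|S|^{1/p}\to0$ and $|S|/m\to0$. Approximation by bounded functions then gives $\|1_Sh\|_m\to0$ and $\langle Th,Th'\rangle_m\to\langle h,h'\rangle$ for $h,h'\in L^2$. In particular $\limsup\|X\|\le2$.

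If $F\in L^2(P\otimes P)$ has an integrable diagonal, then
$$\frac1{m^2}\sum_{i,j}F(x_i,x_j)^2\to\|F\|^2_{L^2},\qquad\int\|F(x,\cdot)\|_m^2\,dP(x)\to\|F\|_{L^2}^2.\tag{14}$$
These are the strong laws for U-statistics and for averages. The diagonal terms vanish by Marcinkiewicz's strong law with exponent $1/2$.

Let $h$ be bounded. The contributions of $w$ and $\Delta$ to $Rh$ and $e_h$ tend to zero by step 2. So does the contribution of any finite sum of products of bounded functions, by the law of large numbers. Such sums approximate $k_0$ in $L^2$, and eq. 14 controls the remainder. Hence
$$\|Rh\|_m+\|e_h\|_q\to0.\tag{15}$$
For any $h\in L^2$, the upper limit of the left side is at most $C\|h\|_2$. This follows from $\|W_t\|\le C$, from $\sup_y\|w(\cdot,y)\|_q\le C$, and from eq. 14. By density, eq. 15 holds for each $h\in L^2$. It follows that $V^*V\to\mathrm{Id}$.

For non-real $z$ we have $(z-A)^{-1}Th-Th_z=(z-A)^{-1}Rh_z\to0$. So the Stieltjes transform of the spectral measure of $Th$ under $A$ converges, on a countable dense set, to that of $h$ under $L$. The total masses also converge, and therefore the measures converge weakly. The spectral measure of $h^\perp$ gives no mass to the closed set $J$, so $QTh^\perp\to0$. By eq. 12, $Xh\to0$ for each $h\in L^2$.

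Approximating $b$ by finite sums of products and using eq. 14, we find that $x\mapsto Xb(x,\cdot)$ tends to zero in $\|\cdot\|_q$ and in $\|\cdot\|_G$. The other terms of $g$ do so by eq. 15 and $\delta_m\to0$. Eq. 9 proves (a).

*Step 5: proof of (c).* The optimal isometry is a unit vector $(a_s)$. By Jensen's inequality,
$$\sum_{a_s\ne0}a_s^2\,\|f_{s,m}/a_s-f_r\|_q^q\le\int\Big(\sum_s(f_{s,m}-a_sf_r)^2\Big)^{q/2}dP=\mathcal E_m^q .$$
Some $s$ therefore has $\|f_{s,m}/a_s-f_r\|_q\le\mathcal E_m$. It is not a padded coordinate, because $\mathcal E_m<\|f_r\|_q$. $\square$

**Discussion**
To recover the proposition of Bengio et al., take $w=0$ and $p=q=2$. The theorem of Koltchinskii and Giné and Weyl's inequality show that the ordered eigenvalues converge. A small window around a simple $\lambda_r$ then eventually contains only $\lambda_{r,m}$, the isometry $U_m$ is a sign, and $\pm f_{r,m}\to f_r$ in $L^2(P)$. Pointwise convergence follows as well: by eq. 6 and $Xh\to0$, we have $D(x)\to0$ at each $x$ where $k(x,\cdot)\in L^2$ and $\|\Delta(x,\cdot)\|_m\to0$. Nothing was assumed about the eigen-decomposition of $A$.

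By section 2.4, the centering used in kernel PCA preserves the rate $\eta_m$ in probability.

## 4 Exact and Optimal Rates

### 4.1 The Exponent 4/3 Cannot Be Lowered

The rate in Proposition 3(b) is attained by every kernel whose tails have exact order $t^{-p}$.

**Proposition 4** *Let $1<p<2$ and $k_m=k\in\mathcal W_p(M)$. Suppose that $P(|k(x,\cdot)|>u)\ge u^{-p}/M$ for all $x$ and all $u\ge M$. Let $J=\{|\lambda|\ge\lambda_0\}$ be a window; if $k\ge0$, the window $[\lambda_0,\infty)$ is also allowed. Then, for some $c_0>0$,*
$$\liminf_m\ \Pr\big(\mathcal E_m\ge c_0m^{2/p-3/2}\big)>0 .$$
*In particular, $\mathcal E_m$ does not tend to zero in probability when $p\le4/3$.*

**Proof**
We keep the notation of the preceding proof, with $w=k$. Let $x_0\sim P$ be independent of the sample.

*Step 1: the leading term.* Condition on $x_j$ and use a union bound over the entry that places $j$ in $S$. That entry does not contribute to $\kappa_j$, so
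$$E\sum_{j\in S}\kappa_j\le Cm^{2-p}\tau^{1-p}.$$
Neither this constant nor the one in eq. 5 depends on $\tau$, and neither do $D$ and $S$. For fixed $\tau$, the terms in eq. 13 are $o_P(\eta_m)$, and so is $\|1_Sb(x,\cdot)\|_m\le\tau(|S|/m)^{1/2}$. Let $m\to\infty$ and then $\tau\to\infty$ in eq. 5. With Markov's inequality and eq. 4, we obtain
$$D(x_0)=A^{-1}Qy+o_P(\eta_m),\qquad y:=1_Sk(x_0,\cdot),\qquad\|y\|_m=O_P(\eta_m).\tag{16}$$

Let $U$ be an optimal isometry, chosen measurably from the sample. Let $z_r$ be $u_r$ minus the projection of the $r$-th column of $U$ on the range of $Q$. Then
$$|\Phi_m(x)-U\Phi(x)|\ge\Big\|D(x)+\sum_rf_r(x)z_r\Big\|_m.\tag{17}$$
Integrating against the bounded orthonormal functions $f_r$ shows that $\|z_r\|_m\le C(\mathcal E_m+\|D\|_q)=O_P(\eta_m)$.

*Step 2: a large entry linked to $x_0$.* Put $K=2\lambda_0>\varepsilon$, $K'=(2M^2)^{1/p}K$ and $\zeta=m^{2/p-1}$. Call a pair $(j,l)$ of distinct training indices *large* if $Km<|k(x_j,x_l)|\le K'm$. Given $x_j$, this has probability of exact order $m^{-p}$.

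Let $N$ count the large pairs with $|k(x_0,x_j)|>\zeta$. Then $EN\asymp m^2\zeta^{-p}m^{-p}=1$. In $EN^2$, pairs with the same two indices contribute $O(1)$, as do disjoint pairs. Pairs sharing exactly one index contribute $O(m^3\zeta^{-p}m^{-2p})=o(1)$, as one sees by keeping both large entries and one link to $x_0$. Thus $\Pr(N>0)\ge(EN)^2/EN^2\ge c_1>0$.

Call a large pair *isolated* if the entries of columns $j$ and $l$ of $A$, other than $A_{jl}$ and $A_{lj}$, have sum of squares at most $\nu^2$, where $\nu=m^{(1-p)/4}$. We have $\int\min(1,k(x,\cdot)^2/m^2)\,dP\le Cm^{-p}$. Given $x_0,x_j,x_l$, isolation therefore fails with probability at most $Cm^{1-p}/\nu^2\to0$. With probability tending to one, every pair counted by $N$ is isolated.

Let $\mathcal B$ be the set of indices $i$ such that $|\langle z_r,\sqrt m\,1_i\rangle_m|>\zeta^{-p/4}\|z_r\|_m$ for some $r$. It depends only on the sample, and $|\mathcal B|\le|I|\zeta^{p/2}$. Distinct unordered isolated pairs are disjoint. Given the sample, the probability that $N$ counts an isolated pair meeting $\mathcal B$ is therefore at most $2|\mathcal B|M\zeta^{-p}\to0$.

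Hence, with probability at least $c_1-o(1)$, $N$ counts an isolated pair $(j,l)$ that avoids $\mathcal B$.

*Step 3: testing the error.* For such a pair, $j,l\in S$. Choose the sign in the unit vector $\psi=\sqrt{m/2}\,(1_j\pm1_l)$ so that
$$|\langle y,\psi\rangle_m|=\frac{|k(x_0,x_j)\pm k(x_0,x_l)|}{\sqrt{2m}}\ge\frac{\zeta}{\sqrt{2m}}=\frac{\eta_m}{\sqrt2}.$$
Take the plus sign if $k\ge0$. With $\mu=\pm A_{jl}$, we have $\mu\in J$, $2\lambda_0<|\mu|\le K'$ and $\|(A-\mu)\psi\|_m\le\nu$.

For all real $\lambda$, $|1_J(\lambda)/\lambda-1/\mu|\le C|\lambda-\mu|$. The spectral theorem gives $\|A^{-1}Q\psi-\psi/\mu\|_m\le C\nu$. By eq. 16 and the definition of $\mathcal B$,
$$\Big\langle D(x_0)+\sum_rf_r(x_0)z_r,\ \psi\Big\rangle_m=\langle y,\psi\rangle_m/\mu+o_P(\eta_m).$$
By eq. 17, the error at $x_0$ is at least $\eta_m/(2K')$ with probability at least $c_1/2$. With probability at least $c_1/4$ over the sample, the conditional probability of this event is at least $c_1/4$. In that case $\mathcal E_m\ge c_1\eta_m/(8K')$. $\square$

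### 4.2 Truncation Attains the Minimax Rate

Discarding values above $m^{1/p}$ is a standard way to estimate a heavy-tailed mean (Bubeck, Cesa-Bianchi and Lugosi, 2013). The same level is right for eigenfunctions.

**Proposition 5** *Let $1<p<2$.*

*(a) Let $k\in\mathcal W_p(M)$ and $k_m=k1_{|k|\le m^{1/p}}$. Then $\mathcal E_m=O_P(m^{1/p-1})$, with constants depending only on $p,q,M,\gamma$. Almost surely, $\mathcal E_m\to0$ and $A$ eventually has exactly $|I|$ eigenvalues in $J$.*

*(b) Let $k(x,y)=|x-y|^{-1/p}$ on the circle $\mathbb R/\mathbb Z$, with zero diagonal. Let $\mathcal P$ consist of the laws with density in $[1-2a,1+2a]$. For small $a>0$, one choice of $M$, $\gamma$ and $J=[\lambda_0,\infty)$ is valid for all $P\in\mathcal P$ and selects only the top eigenvalue. There is $c_0>0$ such that, for large $m$, every estimator $\Phi_m$ satisfies*
$$\sup_{P\in\mathcal P}\Pr\big(\mathcal E_m\ge c_0m^{1/p-1}\big)\ge c_0 .$$

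**Proof**
(a) Let $w=k$ and $t=m^{1/p}$, so that $\sigma=m^{1/p-1}$. Apply Proposition 2 with $S=\emptyset$, $b=w_{\tau_0}$, $c=w_t-w_{\tau_0}$ and $\Delta=0$. Both residuals now equal $\rho_h$, so eq. 10 holds without the term $\delta_m$. Steps 1 and 3 of the proof of Proposition 3 then give eq. 13 without that term. Hence $\mathcal E_m$ and $\|D\|_G$ are $O_*(\sigma)$, with constants depending only on $p,q,M,\gamma$. Finally, the integer $\operatorname{rank}Q=\frac1m\sum_j\|\Phi_m(x_j)\|_m^2$ tends to $|I|$ almost surely.

(b) Integrals here are taken with respect to Lebesgue measure. Let $\alpha=1/p$, let $\mathcal K$ be convolution with $|x|^{-\alpha}$, and let $\kappa=\mathcal K1$. For $0<u\le1/2$,
$$u^{-\alpha}=2^\alpha+\alpha2^{\alpha+1}(\tfrac12-u)+\alpha(\alpha+1)\int_0^{1/2}(s-u)_+s^{-\alpha-2}\,ds .$$
Since $(s-|x|)_+$ is the autocorrelation of $1_{[0,s]}$,
$$\langle\mathcal K\theta,\theta\rangle\ge\alpha(\alpha+1)\int_0^{1/2}\|\theta*1_{[0,s]}\|_2^2\,s^{-\alpha-2}\,ds.\tag{18}$$
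So $\mathcal K$ is positive semi-definite. Its top eigenvalue $\kappa$ is simple, because the kernel is positive. For $P\in\mathcal P$, the min-max principle places the eigenvalues of $L$ within factors $1\pm2a$ of those of $\mathcal K$. This gives the common window.

For $\omega\in\{-1,0,1\}^m$, let $\theta_\omega(x)=\omega_j\sin(2\pi mx)$ on the $j$-th arc of length $1/m$. Then $\|\theta_\omega'\|_2=2\pi m\|\theta_\omega\|_2$, so $\|\theta_\omega*1_{[0,s]}\|_2\ge s\|\theta_\omega\|_2/2$ for $s\le1/(2\pi m)$. We obtain
$$\langle\mathcal K\theta_\omega,\theta_\omega\rangle\ge c_1m^{\alpha-1}\|\theta_\omega\|_2^2,\qquad\sup|\mathcal K\theta_\omega|\le Cm^{\alpha-1}.\tag{19}$$
The first bound comes from eq. 18. For the second, bound the integral over $|x-y|\le1/m$ directly and integrate by parts elsewhere, using a primitive of $\theta_\omega$ bounded by $1/m$.

For $\omega\in\{0,1\}^m$, put $F_\omega=\mathcal K(1+a\theta_\omega)=\kappa+O(m^{\alpha-1})$. Let $P_\omega$ have density proportional to $(1+a\theta_\omega)/F_\omega$. For large $m$, $P_\omega\in\mathcal P$. By construction, $F_\omega$ is an eigenfunction of the corresponding operator, with eigenvalue $\kappa+o(1)\in J$. Its normalized version is $f_\omega=F_\omega/N_\omega$, where $N_\omega=\kappa+o(1)$ uniformly in $\omega$.

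Suppose that $\omega$ and $\omega'$ differ in $n$ places, and let $\theta=\theta_{\omega-\omega'}$. This function has mean zero, $|\theta|\le1$, $\|\theta\|_2^2=n/(2m)$ and $\|\theta\|_1\le n/m$. By eq. 19,
$$\|f_\omega-f_{\omega'}\|_1\ge\frac{a\langle\mathcal K\theta,\theta\rangle}{N_\omega}+\Big(\frac1{N_\omega}-\frac1{N_{\omega'}}\Big)\langle F_{\omega'}-\kappa,\theta\rangle\ge c_2m^{\alpha-1}\frac nm.\tag{20}$$

When $n=1$, the two densities differ by $O(m^{-1/2})$ in $L^2$, and they are bounded below. The Kullback–Leibler divergence between the laws of the two samples is thus bounded. By Assouad's lemma (Tsybakov, 2009), every estimator $\hat\omega$ has expected Hamming error at least $c_3m$ for some $\omega$. That error is then at least $c_3m/2$ with probability at least $c_3/2$.

Given $\Phi_m$, let $f_{\hat\omega}$ be closest in $L^1$ to the length $|\Phi_m|$. Since $f_\omega>0$, we have $\||\Phi_m|-f_\omega\|_1\le C\mathcal E_m$, and so $\|f_{\hat\omega}-f_\omega\|_1\le2C\mathcal E_m$. Eq. 20 completes the proof. $\square$

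**Discussion**
Every law in $\mathcal P$ satisfies the hypotheses of Proposition 4. On this class the plain Nyström embedding is therefore slower than the best estimator by the factor $m^{1/p-1/2}$. As another illustration, take the inverse squared distance in dimension three. The plain embedding has error of order $m^{-1/6}$, and the truncated one has error $O_P(m^{-1/3})$.

## 5 Conclusion

Square integrability governs the convergence of the empirical spectrum, but the embedding of new points tolerates much stronger singularities. It converges down to the exponent $4/3$, with error of exact order $m^{2/p-3/2}$. Truncating the kernel removes the spurious coordinates and gives the optimal rate for every $p\in(1,2)$.

Three questions are left open.

1. Proposition 4 concerns the whole embedding. We do not know whether the best single rescaled eigenfunction can converge faster, or can converge below $4/3$.
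2. Our condition on $\delta_m$ covers the centering of a singular kernel. We have not treated its divisive normalization, which perturbs the large entries multiplicatively.
3. The tail bound is uniform over the rows. It would be useful to find the threshold when the strength of the singularity varies with the point.

## References

Atkinson, K. (1997). *The Numerical Solution of Integral Equations of the Second Kind*. Cambridge University Press.

Auffinger, A., Ben Arous, G., and Péché, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45(3):589–610.

Bae, E. and Polonik, W. (2026). First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999.

Bengio, Y., Delalleau, O., Le Roux, N., Paiement, J.-F., Vincent, P., and Ouimet, M. (2004). Spectral dimensionality reduction. CIRANO Scientific Series 2004s-27.

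Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717.

de la Peña, V. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability*, 20(4):1877–1892.

Dias, M. (2026). Spectral convergence of empirical integral operators with discontinuous kernels. arXiv:2604.09355.

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures and Algorithms*, 27(2):251–275.

Koltchinskii, V. (1998). Asymptotics of spectral projections of some random matrices approximating integral operators. *Progress in Probability*, 43:191–227.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli*, 6(1):113–167.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Rosasco, L., Belkin, M., and De Vito, E. (2010). On learning with integral operators. *Journal of Machine Learning Research*, 11:905–934.

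Rosenblum, M. (1956). On the operator equation $BX-XA=Q$. *Duke Mathematical Journal*, 23:263–269.

Soshnikov, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. *Electronic Communications in Probability*, 9:82–91.

Stankewitz, B. and Wahl, M. (2026). Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Luxburg, U., Belkin, M., and Bousquet, O. (2008). Consistency of spectral clustering. *Annals of Statistics*, 36(2):555–586.

Zwald, L. and Blanchard, G. (2005). On the convergence of eigenspaces in kernel principal component analysis. In *Advances in Neural Information Processing Systems 18*.
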